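\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\T}{\mathcal{T}}

\title{\LARGE Multiplayer Reach-Avoid Games in Polygonal Domains\\ via Sharp Distance Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reach-avoid game, attackers try to enter a target set and defenders try to capture them first. We consider a polygonal domain, an arbitrary compact target, and a defender that is $\beta\ge1$ times as fast as the attacker, with capture distance measured along shortest paths. A winning defender must win the race to every target point, but among obstacles this is not enough. We determine the margin that makes it enough. In a simple polygon, the defender wins the game if it still wins every race after its distances are multiplied by $\sec(\frac12\arcsin(1/\beta))$, and no smaller factor works for all simple polygons and targets. When holes are allowed, the best factor is $\beta/(\beta-2)$ for $\beta>2$, and no factor works for $\beta\le2$. The test uses one two-dimensional distance map per player and extends to teams. If the defenders' speeds and capture radius are raised by a factor of $2/\sqrt3$ in a simple polygon, or $3$ in a polygon with holes, the test certifies a matching at least as large as exact pairwise outcomes give for the original team.
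\end{abstract}

\section{Introduction}

A multiplayer reach-avoid game sets a team of attackers, who head for a target, against a team of defenders, who try to intercept them. It is a standard model for the protection of a region by mobile agents. The outcome is characterized by a Hamilton-Jacobi-Isaacs (HJI) equation \cite{Isaacs,Mitchell}, but that equation is four-dimensional already for two players in the plane.

Chen, Zhou and Tomlin \cite{Chen} reduced the dimension in two steps. They combined two-player outcomes by a maximum matching, and they obtained those outcomes from two-dimensional (2D) distance computations by letting the defender guard a shortest path. This ``path defense'' test is sufficient for a defender win, but it comes with no bound on how much it gives away. We show in Section~\ref{sec:path} that the loss can be arbitrarily large.

A second test asks whether the attacker can beat the defender in a race to some target point. Without obstacles, and for defenders no slower than the attacker, the races decide the game \cite{Petrosjan,Dorothy,Zhao}. Races among obstacles were studied in \cite{Oyler}. Huang et al.\ \cite{Huang} then showed that a defender may win every race and still lose the game, and they gave a sufficient condition for the case of a single corner. For general polygonal obstacles, Yan et al.\ \cite{Yan} constructed three sufficient conditions for faster defenders and a convex target. As far as we know, no earlier test for this game with obstacles has been shown to be within a constant factor of the true outcome. The closest result of that type is the $10.89898$-approximation of Abel et al.\ \cite{Abel}, for a different game in which the pursuer stays outside the polygon.

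For the two-player game with speed ratio $\beta\ge1$, we find the least factor by which the defender must win the races in order to be sure of winning the game. Over all simple polygons and all targets, it is
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\sec\Big(\frac12\arcsin\frac1\beta\Big)
\end{equation}
(Theorems~\ref{thm:simple} and \ref{thm:sharp}). This is $\sqrt2$ at equal speeds, about $1.118$ at $\beta=1.25$, and about $1.035$ at $\beta=2$, however many corners the polygon has. Over polygons with holes, the least factor is $\beta/(\beta-2)$ when $\beta>2$, and there is none otherwise (Theorem~\ref{thm:holes}).

The main work is the strategy that attains \eqref{eq:kappa}, which we call ``gate defense.'' It alternates between two classical rules: parallel pursuit \cite{Petrosjan} and the lion's radial rule \cite{Isler,Beveridge}. Pursuit behind an advancing front also appears in \cite{Berry}, and $\sec(\psi/2)$ is the familiar stretch of a path whose directions span an angle $\psi$ (see \cite{Lubiw}). The new ingredient is the choice of where to use each rule. The radial rule is used only in a sector that the attacker has already crossed, and there it costs nothing. As a result, the losses at successive corners do not compound.

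For the multiplayer game, we use the fact that our strategies do not depend on the target. Several defenders can therefore share a target without communicating. We also compare the matching obtained from our test with the matching obtained from exact pairwise outcomes.

\section{The Reach-Avoid Problem}

\subsection{The Multiplayer Game}
The free space $\Omega\subset\mathbb R^2$ is a compact connected region bounded by finitely many disjoint simple closed polygonal curves. It is a \emph{simple polygon} if there is only one such curve, that is, if all obstacles are attached to the outer wall. We write $d(x,y)$ for the length of a shortest path in $\Omega$, and $[s]_+=\max\{s,0\}$. The target $\T\subset\Omega$ is any nonempty compact set.

There are $N_A$ attackers and $N_D$ defenders. Each player may follow any trajectory in $\Omega$ that respects its maximum speed, and no defender is slower than any attacker. An attacker at $x_A$ is captured by a defender at $x_D$ if $d(x_A,x_D)\le R$, where $R\ge0$. An attacker is \emph{stopped} if he never reaches $\T$, or is captured no later than his arrival. The defenders want to stop as many attackers as possible.

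\begin{rem}\label{rem:euclid}
In \cite{Chen}, capture is defined by $\|x_A-x_D\|\le R$, so it can occur through a wall. Since $\|x-y\|\le d(x,y)$, all of our winning strategies also win under that rule. Our counterexamples are proved for both rules. Only Proposition~\ref{prop:nec}, and the statements that invoke it, need capture to be measured by $d$.
\end{rem}

\subsection{The Two-Player Game}
For one attacker and one defender, starting at $x_A^0$ and $x_D^0$, we scale time so that their maximum speeds are $1$ and $\beta\ge1$. A \emph{strategy} assigns a defender trajectory to each attacker trajectory and is nonanticipative: $x_D(t)$ depends only on the restriction of $x_A$ to $[0,t]$. The defender \emph{wins} if some strategy stops the attacker on every trajectory. It is convenient to let trajectories continue after the outcome is decided.

\section{The Race Test for the 1 vs.\ 1 Game}

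\begin{defn}
\textbf{Race test}. The defender passes the race test with factor $k$ if
\begin{equation}\label{eq:test}
k\,d(x_D^0,y)\le R+\beta\,d(x_A^0,y)
\end{equation}
for every $y\in\T$.
\end{defn}

The following necessary condition is well known \cite{Oyler,Huang}.

\begin{prop}\label{prop:nec}
If \eqref{eq:test} fails with $k=1$ at some $y\in\T$, then an attacker who runs to $y$ along a shortest path is not captured. Hence a winning defender passes the test with factor $1$.
\end{prop}

\begin{IEEEproof}
Let $\ell=d(x_A^0,y)$. At time $t\le\ell$, the distance between the players is at least $d(x_D^0,y)-\beta t-(\ell-t)\ge d(x_D^0,y)-\beta\ell>R$.
\end{IEEEproof}

For sufficiency we use a property that involves neither $\T$ nor $R$.

\begin{defn}
\textbf{Tracking}. A strategy tracks with factor $k$ if, at all times and on all attacker trajectories,
\begin{equation}\label{eq:track}
d(x_D,x_A)\le\big[k\,d(x_D^0,x_A)-\beta\,d(x_A^0,x_A)\big]_+ .
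\end{equation}
\end{defn}

If the defender passes the test with factor $k$, then any strategy that tracks with factor $k$ wins, because \eqref{eq:track} gives $d(x_D,x_A)\le R$ whenever $x_A\in\T$.

A standard compactness argument (compare \cite{BLW}) lets us restrict attention to polygonal attacker paths.

\begin{lem}\label{lem:poly}
Suppose that the defender has a nonanticipative reply of speed at most $\beta$ that satisfies \eqref{eq:track} against every finite unit-speed polygonal attacker path. Then some strategy tracks with factor $k$.
\end{lem}

\begin{IEEEproof}
Fix one shortest path for each pair of points. Let $x_A$ be any attacker trajectory and let $h=1/n$. Define a trajectory $a_n$ that rests at $x_A^0$ during $[0,h]$. During $[(i+1)h,(i+2)h]$, it runs at constant speed along the shortest path from $x_A(ih)$ to $x_A((i+1)h)$. Then $a_n$ is polygonal, has speed at most $1$, stays within $2h$ of $x_A$, and depends nonanticipatively on $x_A$.

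Apply the given reply to $a_n$ parametrized by arclength, and then return to the original time. This gives a strategy that satisfies \eqref{eq:track} up to an error of $2h(1+k+\beta)$. For each $x_A$ and each $t$, take the limit of the defender's position along one fixed nonprincipal ultrafilter on the integers $n$. The limit exists because $\Omega$ is compact. It inherits the speed bound and nonanticipativity, and it satisfies \eqref{eq:track}.
\end{IEEEproof}

\section{The Gate Defense Solution in a Simple Polygon}

Put $\tau=\beta-\sqrt{\beta^2-1}=\tan(\frac12\arcsin(1/\beta))$. The constant $\kappa=\kappa(\beta)$ of \eqref{eq:kappa} then satisfies
\begin{equation}\label{eq:tau}
\kappa^2=1+\tau^2=2\beta\tau .
\end{equation}

\subsection{The Gate Defense Game}
A \emph{vertex} of a simple polygon is a boundary point whose interior angle is not $\pi$. Shortest paths are polygonal and bend only at vertices of angle greater than $\pi$. A simple polygon is obtained by successively gluing triangles along single edges, so it is a CAT(0) space \cite[Thm.~II.11.1]{BH}. We use three consequences \cite[Ch.~II.1]{BH}. Shortest paths are unique. A locally shortest path is shortest. Two points on the sides of a geodesic triangle are no farther apart than the corresponding points of the Euclidean triangle with the same side lengths.

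\begin{defn}
\textbf{Gate}. A gate of a simple polygon $Q$ is a directed segment $G=[v,w]\subset\partial Q$, with $v\ne w$, such that the interior angle of $Q$ at $w$ is less than $\pi$.
\end{defn}

\begin{defn}
\textbf{Cut}. A cut of $Q$ is a directed segment $S\subset Q$ of positive length that starts on $\partial Q$ and cannot be prolonged forward in $Q$. Its \emph{pieces} are the closures of the components of $(\operatorname{int}Q)\setminus S$.
\end{defn}

\begin{prop}\label{prop:cut}
Let $P$ be a piece of a cut $S$ of $Q$.
\begin{enumerate}
\item[(i)] $P$ is a simple polygon and contains the shortest path of $Q$ between any two of its points. A path can enter or leave $P\setminus S$ only through $P\cap S$. The vertices of $P$ outside $S$ are vertices of $Q$.
\item[(ii)] $P\cap S$, directed as $S$, is a gate of $P$. Its first point is the first point of $S$ or a vertex of $Q$.
\item[(iii)] In any simple polygon, a shortest path that starts by moving forward along a gate is contained in that gate.
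\end{enumerate}
\end{prop}

\begin{IEEEproof}
The set $S\cap\operatorname{int}Q$ consists of finitely many open chords. A chord splits a simple polygon into two simple polygons, and a shortest path cannot leave the chord and return to it. Splitting along one chord at a time gives (i).

It follows that $P\cap S$ is a segment in $\partial P$. It has positive length, since it contains a chord unless $P=Q$. If the angle of $P$ at its last point were at least $\pi$, it could be prolonged forward in $P$. As $S$ is a cut, the prolongation would lie in $P\cap S$, which is absurd. Next, near a relatively interior point of $S$ that is not a vertex, $Q$ is a disk or a half-disk with diameter on $S$. A piece containing such a point thus contains a neighborhood of it in $S$. This proves (ii).

The path in (iii) cannot bend at a point of $G\setminus\{v\}$, where all angles are at most $\pi$, and it cannot go straight past $w$.
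\end{IEEEproof}

\begin{defn}
\textbf{Runway and track}. Given a gate $G=[v,w]$ of $Q$, let $Q^+$ be $Q$ with an abstract half-line, the runway, attached at $v$. We give $Q^+$ its path metric, again denoted $d$. The track is the union of the runway and $G$. Its arclength coordinate $\xi$ is $0$ at $v$ and increases toward $w$. For $x\in Q$, put
\[
U(x)=\min_{p\in G}\{\xi(p)+\kappa\,d(p,x)\}.
\]
\end{defn}

In the \emph{Gate Defense Game}, the attacker starts at a point $a_0\in G$ and at once leaves $G$ along a unit-speed polygonal path in $Q$. The game ends if he returns to $G$. The defender starts behind him, at the track point with coordinate $\rho_0<\xi(a_0)$, and moves in $Q^+$ with speed at most $\beta$. If the players ever \emph{meet}, that is, occupy the same point, the defender copies the attacker from then on.

\subsection{Solving the Gate Defense Game}

\begin{lem}\label{lem:gate}
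In every gate defense game, the defender has a nonanticipative reply with the following properties.
\begin{enumerate}
\item[(a)] At all times,
\[
d(x_D,x_A)\le\big[U(x_A)-\rho_0-\beta\,d(a_0,x_A)\big]_+ .
\]
\item[(b)] If the attacker returns to $G$ and the players have not met, the defender is then on the track and behind him.
\item[(c)] If $\rho_0<0$, the defender runs along the runway at speed $\beta$ until it reaches $v$ or the game ends.
\end{enumerate}
\end{lem}

\begin{rem}\label{rem:gain}
Suppose that in (b) the attacker is at $a$ and the defender has coordinate $\rho$. Their distance is $\xi(a)-\rho>0$, and $U(a)\le\xi(a)$. So (a) gives
\begin{equation}\label{eq:gain}
\rho-\rho_0\ge\beta\,|\xi(a)-\xi(a_0)| .
\end{equation}
Neither (a) nor \eqref{eq:gain} depends on the origin of the track coordinate.
\end{rem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gate}]
Let $n$ be the number of vertices of $Q$ outside $G$. Define the \emph{rank} of the game to be $2n$ if $\rho_0\ge0$ and $2n+1$ if $\rho_0<0$. We use strong induction on the rank. After a meeting there is nothing to prove, so we consider only earlier times. We first describe a scheme common to both signs of $\rho_0$.

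\emph{The scheme.} We will choose a cut $S$. Let $P_0$ be the piece containing $G$, let $K=P_0\cup S$, and call the other pieces \emph{pockets}. We will also choose functions $b,z$ on $K$ and points $F(x,\rho)\in Q^+$, for $x\in K$ and $\rho\le b(x)$, such that:
\begin{enumerate}
\item[(K1)] $b+\tau z\le U$ on $K$.
\item[(K2)] $F(x,\cdot)$ is $1$-Lipschitz and $F(x,b(x))=x$.
\item[(K3)] On $S$, the function $b$ is a forward arclength coordinate, $z$ is constant, and $F(x,\rho)=\sigma(\rho)$ does not depend on $x$.
\item[(K4)] On $G$, we have $b=\xi$, and for $\rho\ge\rho_0$ the point $F(x,\rho)$ is the track point with coordinate $\rho$.
\end{enumerate}
The defender keeps a number $\rho$, which starts at $\rho_0$ and never decreases. While the attacker is in $K$, the defender stands at $F(x_A,\rho)$. By (K2), $\rho<b(x_A)$ until they meet.

When the attacker leaves $S$ for a pocket $P$, the defender uses the reply given by induction for $P$ and its gate $P\cap S$. We use $b$ as the track coordinate of $P$, and transfer the reply to $Q^+$ by the map that is the identity on $P$ and $\sigma$ on the runway of $P$. This map is $1$-Lipschitz. When the attacker returns to $S$, property (b) places the defender at $\sigma(\rho)$ for a new value of $\rho$, and play in $K$ resumes. By \eqref{eq:gain}, the visit has increased $\rho$ by at least $\beta|\Delta b|$, where $\Delta b$ is the change in $b(x_A)$. A polygonal path makes only finitely many such visits.

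In each case below we will check that the pocket games have smaller rank, that the defender's speed is at most $\beta$ while $x_A\in K$, and that
\begin{equation}\label{eq:inv}
\rho+\tau z(x_A)\ge\rho_0+\beta\,d(a_0,x_A)\quad\text{if }x_A\in K .
\end{equation}
These facts imply (a) and (b), as follows. Property (b) is (K4). If $x_A\in K$, then $d(x_D,x_A)\le b(x_A)-\rho$ by (K2), and (a) follows from (K1) and \eqref{eq:inv}.

Suppose instead that the attacker is in a pocket $P$, which he entered at $a'$ when $\rho$ was $\rho'$. Let $p\in G$ attain $U(x_A)$. The shortest path from $p$ to $x_A$ meets $P\cap S$ at some point $q$. By (K1) and \eqref{eq:inv},
\begin{align*}
b(q)+\tau z(q)+\kappa\,d(q,x_A)&\le U(x_A),\\
\rho'+\tau z(a')+\beta\,d(a',x_A)&\ge\rho_0+\beta\,d(a_0,x_A).
\end{align*}
Property (a) for the pocket gives
\begin{equation}\label{eq:pocket}
d(x_D,x_A)\le\big[b(q)+\kappa\,d(q,x_A)-\rho'-\beta\,d(a',x_A)\big]_+ .
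\end{equation}
Since $z(q)=z(a')$, these three inequalities yield (a).

\emph{Case 1: $\rho_0\ge0$ (parallel pursuit).} We may assume that the angle at $v$ is also less than $\pi$. If it is not, prolong $G$ backward to a maximal segment. This segment is a cut in both directions. So the piece containing $G$ has a gate $\hat G\supset G$ with both end angles less than $\pi$, and it has at most $n$ vertices outside $\hat G$. The attacker moves into this piece, since $a_0\ne v$. Play in it, keeping the origin of $\xi$ at $v$. Enlarging the gate only decreases $U$, and the reply constructed below never uses the runway. If the attacker returns to $\hat G$ before a meeting, then \eqref{eq:gain} gives $\xi(x_A)>\rho\ge0$, so both players are on $G$. This justifies the assumption.

Take Cartesian coordinates $(b,z)$ with origin $v$, with $G$ on the positive $b$-axis and $Q$ locally above $G$. Slide a horizontal segment upward from $G$, keeping its ends on the two edges adjacent to $G$, until it first contains a vertex of $Q$ at positive height. It sweeps out a convex trapezoid or triangle $P_0\subset Q$. Let $E=[v,v']$ be the left side of $P_0$. If $P_0$ is a triangle, then $Q=P_0$, and we take $K=Q$ with no cut and no pockets. Otherwise, let $S$ be the cut that starts at $v'$ and runs along the top of $P_0$. Then $P_0$ is a piece. Since $S$ contains a vertex of $Q$ outside $G$, each pocket has fewer than $n$ vertices outside its gate, and so has smaller rank.

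For $x=(b,z)\in K$ and $\rho\le b$, let $F(x,\rho)=(\rho,z)$ if this point is in $K$. Otherwise $(\rho,z)$ lies to the left of $E$, and we let $F(x,\rho)$ be its Euclidean nearest point on $E$. The two rules agree on $E$, and neither increases the length of a curve traced by $(\rho,z)$. This gives (K2)--(K4). For $p\in G$, the Cauchy--Schwarz inequality and \eqref{eq:tau} give
\[
b-\xi(p)+\tau z\le\kappa\|x-p\|\le\kappa\,d(p,x),
\]
which is (K1).

While $x_A\in K$, let $\dot\rho=N(\dot x_A)$, where $N$ is the seminorm
\[
N(u)=\sqrt{\beta^2u_1^2+(\beta^2-1)u_2^2}.
\]
Then $\dot\rho^2+\dot z^2=\beta^2$, so the defender's speed is at most $\beta$. The function $\sqrt{\beta^2-s^2}+\tau s$ is concave on $[0,1]$ and equals $\beta$ at both ends. Therefore
\begin{equation}\label{eq:norm}
N(u)+\tau|u_2|\ge\beta\|u\|\quad\text{for all }u\in\mathbb R^2 .
\end{equation}

A visit to a pocket displaces the attacker by a horizontal vector $u$ and increases $\rho$ by at least $\beta\|u\|=N(u)$. Hence, between any two times at which he is at points $x,x'\in K$, the number $\rho$ grows by at least $N(x'-x)$. If $x_A\in P_0$, then $d(a_0,x_A)=\|x_A-a_0\|$, and \eqref{eq:inv} follows from \eqref{eq:norm} with $u=x_A-a_0$. If $x_A\in S\setminus P_0$, he was earlier at a point $a'$ on the top of $P_0$, where \eqref{eq:inv} held. Since then $\rho$ has grown by at least $N(x_A-a')=\beta\,d(a',x_A)$, so \eqref{eq:inv} still holds.

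\emph{Case 2: $\rho_0<0$ (radial pursuit).} Put $b=d(v,\cdot)$ and $z=0$ on all of $Q$. Then $b\le U$ by the triangle inequality. Let $F(x,\rho)$ be the point at signed distance $\rho$ from $v$ on the runway followed by the shortest path from $v$ to $x$. Conditions (K1)--(K4) hold for any cut that starts at $v$.

Until time $t_1=-\rho_0/\beta$, the defender runs along the runway, with $\rho=\rho_0+\beta t$. This is (c). In this period $d(x_D,x_A)=b(x_A)-\rho$ and $t\ge d(a_0,x_A)$, so (a), (b) and \eqref{eq:inv} hold. Assume that the game has not ended at $t_1$, and let $a_1=x_A(t_1)\notin G$.

Only now do we choose the cut. Let $S$ start at $v$ along the first edge of the shortest path from $v$ to $a_1$. By Proposition~\ref{prop:cut}(iii), $S$ does not run along $G$, so $S\cap G=\{v\}$. For the same reason, a piece that contains $v$ can contain $a_1$ only if $a_1\in S$. Thus $a_1$ lies on $S$ or in a pocket that does not contain $v$. In particular, the attacker first touched $S$ at some time $t_0\le t_1$.

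After $t_1$ we follow the scheme, with $\dot\rho=\beta|\dot b|$ while $x_A\in K$. If $a_1\notin S$, we regard the current pocket game as having begun when the attacker last left $S$. The gate of that pocket lies in $\{b>0\}$. So by (c), the pocket's reply prescribes up to $t_1$ exactly the run that the defender has made, and the defender can continue it. The motion before $t_1$ does not depend on $S$, so the whole reply is nonanticipative.

We check the ranks. Every pocket has at most $n$ vertices outside its gate. A pocket that contains $v$ is played only with $\rho\ge0$, so its rank is at most $2n$. For any other pocket, the gate starts at a vertex of $Q$ outside $G$, by Proposition~\ref{prop:cut}(ii). Its rank is then at most $2n-1$.

We check the speed. Let $x,x'\in K$ have distances $b,b'$ from $v$, and let $0\le\rho\le b$ and $0\le\rho'\le b'$. If $\theta$ is the angle at $v$ in the Euclidean comparison triangle for $v,x,x'$, then
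\begin{align*}
&d\big(F(x,\rho),F(x',\rho')\big)^2\\
&\qquad\le(\rho-\rho')^2+2\rho\rho'(1-\cos\theta)\\
&\qquad\le(\rho-\rho')^2+d(x,x')^2-(b-b')^2 .
\end{align*}
So the defender's trajectory is Lipschitz, and its squared speed is almost everywhere at most $\beta^2\dot b^2+1-\dot b^2\le\beta^2$.

It remains to prove \eqref{eq:inv} after $t_1$. We claim that \emph{for each $x\in K$ there is a time $s\le t_0$ such that $x$ and $x_A(s)$ lie on a common shortest path from $v$}. For $x\in S$, take $s=t_0$. For $x\in G$, take $s=0$. For any other $x\in P_0$, prolong the shortest path from $v$ to $x$ straight ahead to the first point $x^+\in\partial P_0$, where $x^+=x$ if $x\in\partial P_0$. The prolonged path is locally shortest, hence shortest. It follows that $x^+\notin G\cup S$, since otherwise the whole path would lie in $G$ or in $S$.

The segments $G$ and $P_0\cap S$ form an arc of $\partial P_0$ through $v$. So $a_0$, $v$, $x_A(t_0)$, $x^+$ occur in this cyclic order on $\partial P_0$. The attacker's path during $[0,t_0]$ lies in $P_0$. By the Jordan curve theorem, or trivially if it contains $v$, it meets the path from $v$ to $x^+$. This proves the claim.

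Between any two times at which $x_A\in K$, the number $\rho$ grows by at least $\beta|\Delta b|$. Indeed, this is true on the runway, during play in $K$, and across each pocket game. Let $t>t_1$ with $x_A(t)\in K$, and take $s$ from the claim for $x=x_A(t)$. Then
\begin{align*}
\rho(t)&\ge\rho_0+\beta s+\beta\,|b(x_A(t))-b(x_A(s))|\\
&=\rho_0+\beta s+\beta\,d(x_A(s),x_A(t))\\
&\ge\rho_0+\beta\,d(a_0,x_A(t)).
\end{align*}
This is \eqref{eq:inv}, and the induction is complete.
\end{IEEEproof}

\subsection{From Gate Defense to the Reach-Avoid Game}

\begin{thm}\label{thm:simple}
Let $\Omega$ be a simple polygon and let $\beta\ge1$. From any initial positions, the defender has a strategy that tracks with factor $\kappa(\beta)$. Consequently, for every target $\T$ and every $R\ge0$, the defender wins if
\[
\kappa(\beta)\,d(x_D^0,y)\le R+\beta\,d(x_A^0,y)\quad\text{for all }y\in\T .
\]
\end{thm}

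\begin{IEEEproof}
By Lemma~\ref{lem:poly}, we may assume that the attacker follows a unit-speed polygonal path. The defender copies him after a meeting, so we again consider only earlier times.

\emph{The approach.} The defender first moves in stages. At the start of a stage it is at a point $c$, initially $x_D^0$. Let $S$ be the maximal segment that contains the first edge of the shortest path from $c$ to the attacker's current position, directed along that edge. If the attacker is on $S$, the approach ends.

Otherwise the path leaves $S$ at a vertex $c'$, and the rest of it lies in a piece $P$. The gate $P\cap S$ contains $c'$. By Proposition~\ref{prop:cut}(iii) it contains no earlier point, so it starts at $c'$. The shortest path from $c$ to any point of $P$ meets this gate, and therefore passes through $c'$. The defender runs toward $c'$ at speed $\beta$. If the attacker reaches the gate no later than the defender reaches $c'$, the approach ends. If not, a new stage starts at $c'$.

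During the approach, the defender's route followed by the shortest path from $x_D$ to $x_A$ is locally shortest, and hence shortest. So no vertex is visited twice, and there are finitely many stages. Also $d(x_D,x_A)=d(x_D^0,x_A)-\beta t$, which implies \eqref{eq:track} because $t\ge d(x_A^0,x_A)$.

\emph{After the approach.} Let the approach end at time $t_1$. Both players are then on $S$, with the attacker ahead. The defender's route, continued forward along $S$, is a shortest path. Let $b$ be the forward arclength coordinate on $S$ with $b(x_D(t_1))=\beta t_1$. Then
\begin{equation}\label{eq:b}
b(q)\le d(x_D^0,q)\quad\text{for all }q\in S .
\end{equation}
This is an equality ahead of $x_D(t_1)$, and behind that point it follows from the triangle inequality.

While the attacker is on $S$, the defender advances along $S$ at speed $\beta$. Let $\rho$ be its coordinate. When the attacker leaves $S$ for a piece $P$, the defender uses Lemma~\ref{lem:gate}. The runway of $P$ is laid along $S$ behind the gate, and any excess is mapped to the first point of $S$. By (b) and \eqref{eq:gain}, whenever $x_A\in S$ we have $b(x_A)>\rho\ge\beta t_1$ and
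\begin{equation}\label{eq:rho}
\rho\ge\beta\,d(x_A^0,x_A).
\end{equation}
At such times $d(x_D,x_A)=b(x_A)-\rho$, so \eqref{eq:b} and \eqref{eq:rho} give \eqref{eq:track}.

Now let the attacker be in a piece $P$, entered at $a'$ when $\rho$ was $\rho'$. Since $b(a')>\beta t_1$, the shortest path from $a'$ to $x_D^0$ starts backward along $S$. The reversed segment $S$ is also a cut, so Proposition~\ref{prop:cut} shows that $x_D^0\notin P\setminus S$. Hence the shortest path from $x_D^0$ to $x_A$ meets $P\cap S$ at some point $q$. Property (a) gives \eqref{eq:pocket}. By \eqref{eq:b} and \eqref{eq:rho},
\begin{align*}
b(q)+\kappa\,d(q,x_A)&\le\kappa\,d(x_D^0,x_A),\\
\rho'+\beta\,d(a',x_A)&\ge\beta\,d(x_A^0,x_A).
\end{align*}
Substituting these into \eqref{eq:pocket} gives \eqref{eq:track}.
\end{IEEEproof}

The factor cannot be improved for any speed ratio or capture radius.

\begin{thm}\label{thm:sharp}
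Let $\beta\ge1$, $R\ge0$ and $0<k<\kappa(\beta)$. There is a game in a simple polygon in which $k\,d(x_D^0,y)\le\beta\,d(x_A^0,y)$ for all $y\in\T$, but the defender does not win, even with Euclidean capture.
\end{thm}

\begin{IEEEproof}
Let $m=\sqrt{\beta^2-1}$ and $0<\varepsilon<1$. Take a room with a narrow corridor,
\[
\Omega=\big([-2\beta-1,0]\times[-1,1]\big)\cup\big([0,1]\times[-\varepsilon,\varepsilon]\big).
\]
Let $\T=\{(0,\pm1)\}$, $x_A^0=(1,0)$ and $x_D^0=(-\beta-m-\varepsilon,0)$. Since $\beta+m=1/\tau$, as $\varepsilon\to0$ both target points satisfy
\[
d(x_A^0,y)\to2,\qquad d(x_D^0,y)\to\kappa/\tau=2\beta/\kappa .
\]
So the stated inequality holds for small $\varepsilon$.

The attacker runs to the origin and arrives at time $1$. Until then, the defender's first coordinate is at most $-m-\varepsilon$. By symmetry, suppose that its second coordinate at time $1$ is at most $0$. The attacker then runs to $(0,1)$. At time $1+s$, with $0\le s\le1$, the Euclidean distance between the players is at least
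\[
\sqrt{(m+\varepsilon)^2+s^2}-\beta s\ \ge\ \sqrt{(m+\varepsilon)^2+1}-\beta\ >\ 0 .
\]
The first inequality holds because the left side decreases in $s$. The separation thus has a positive lower bound that is independent of the strategy. Enlarging the whole picture makes this bound exceed $R$.
\end{IEEEproof}

\section{The 1 vs.\ 1 Game in a Polygon with Holes}

With holes, the defender may have to choose a route before it knows where the attacker is going. In the worst case, no strategy gives a better factor than following the attacker's trail.

\begin{thm}\label{thm:holes}
Let $\beta\ge1$ and $R\ge0$.
\begin{enumerate}
\item[(i)] If $\beta>2$, then in every polygonal domain the defender can track with factor $\lambda(\beta)=\beta/(\beta-2)$. It therefore wins if it passes the race test with this factor.
\item[(ii)] If $k>0$ and $k(\beta-2)<\beta$, there is a game in a polygon with holes in which $k\,d(x_D^0,y)\le\beta\,d(x_A^0,y)$ for all $y\in\T$, but the defender does not win, even with Euclidean capture.
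\end{enumerate}
In particular, no factor is sufficient for all polygonal domains when $\beta\le2$.
\end{thm}

\begin{IEEEproof}
(i) The defender runs to $x_A^0$ and then along the attacker's trail, at full speed, until the players meet. Afterwards it copies him. Before the meeting,
\begin{align*}
d(x_D,x_A)&\le d(x_D^0,x_A^0)-(\beta-1)t\\
&\le d(x_D^0,x_A)-(\beta-2)\,d(x_A^0,x_A),
\end{align*}
by the triangle inequality and $t\ge d(x_A^0,x_A)$. The right side is nonnegative. Multiplying it by $\lambda(\beta)>1$ gives \eqref{eq:track}.

(ii) Choose $\beta'>\beta$ and $\alpha$ with $[\beta'-2]_+<\alpha<\beta/k$. Then choose $n$ so large that
\begin{equation}\label{eq:n}
\alpha>[\beta'-2]_++3/n,\qquad \alpha>(\beta'+1)/n .
\end{equation}

We first play on a metric graph $H$. Take a complete binary tree of depth $n$ with edges of length $1/n$. Its root is $x_A^0$ and its leaves form $\T$. Join each leaf to one further node $o=x_D^0$ by a \emph{spoke} of length $\alpha$. Each leaf is at distance $1$ from $x_A^0$ and at distance $\alpha$ from $o$.

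The attacker descends the tree at unit speed, choosing a child at each of the times $0,1/n,\dots,(n-1)/n$. If the defender is then in the interior of a spoke, he chooses a child whose subtree does not contain the leaf of that spoke. We claim that a defender of speed $\beta'$ stays at distance at least $1/n$ from him during $[0,1]$.

Suppose that the distance is less than $1/n$ at some time $t^*\le1$. Let $t\le t^*$ be the last time at which the defender was at $o$. The attacker is at least $\alpha$ away from $o$, so $\beta'(t^*-t)>\alpha-1/n>\beta'/n$. Hence a choice is made at some time $t'\in(t,t+1/n]$ with $t'<t^*$. Since $\beta'/n<\alpha$, the defender is then in the interior of the spoke of some leaf $y$. By the attacker's rule, the tree distance from $y$ to $x_A(t^*)$ is at least
\[
(1-t')+(t^*-t')\ge2(t^*-t)-2/n .
\]
Extend the defender's route during $[t,t^*]$ by a shortest path to $x_A(t^*)$. The extended route never returns to $o$, so it covers the spoke of $y$ and the tree path from $y$ to $x_A(t^*)$. Therefore
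\[
\beta'(t^*-t)+1/n\ge\alpha+2(t^*-t)-2/n .
\]
As $t^*-t\le1$, this contradicts \eqref{eq:n} and proves the claim.

The graph $H$ is planar. Draw it with polygonal edges shorter than their prescribed lengths, and then lengthen each edge to its prescribed value by a narrow zigzag. By compactness, there is $\eta>0$ such that points at graph distance at least $1/n$ are at Euclidean distance at least $2\eta$.

Let $\Omega$ be a thin neighborhood of the drawing. It consists of a small polygonal junction around each node and each bend, and of thin rectangles along the straight parts, attached to the junctions by their short sides. Define $\pi:\Omega\to H$ by collapsing each junction to its node or bend, projecting each rectangle onto its axis, and stretching that axis over the whole straight part. If $\Omega$ is thin enough, $\pi$ moves points by less than $\eta$ and multiplies lengths by at most $\min\{\beta'/\beta,\ \beta/(k\alpha)\}$, a number greater than $1$.

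In $\Omega$, each leaf $y$ then has $d(x_D^0,y)\le\alpha$ and $d(x_A^0,y)\ge k\alpha/\beta$, as required. The attacker moves on $H$ and applies his rule to $\pi(x_D)$, whose speed is at most $\beta'$. He reaches $\T$ while keeping a Euclidean distance of at least $\eta$ from the defender. Finally, enlarge the picture until $\eta>R$.
\end{IEEEproof}

\section{From Two Players to Teams}

Each attacker-defender pair has its own speed ratio $\beta\ge1$. Define the \emph{safe factor} of the pair to be $\kappa(\beta)$ if $\Omega$ is simple, and $\lambda(\beta)$ if $\Omega$ has holes and $\beta>2$. In the remaining case the pair has no safe factor.

\subsection{Sharing a Target}
Several defenders may together stop an attacker whom none of them can stop alone. The same factors apply to this situation.

\begin{cor}\label{cor:team}
Consider one attacker and any number of defenders, none slower than he is. The defenders win if, for each $y\in\T$, some defender satisfies \eqref{eq:test} with its safe factor. They can win only if, for each $y\in\T$, some defender satisfies \eqref{eq:test} with factor $1$.
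\end{cor}

\begin{IEEEproof}
Let each defender that has a safe factor track with it. If the attacker is at $y\in\T$, the defender that satisfies \eqref{eq:test} at $y$ is within distance $R$ of him. For the second statement, suppose that all defenders fail at the same point $y$ with factor $1$. Then the path of Proposition~\ref{prop:nec} avoids all of them.
\end{IEEEproof}

\subsection{Maximum Matching}
Against several attackers, we use the race test to supply the edges for the matching method of \cite{Chen}.

\begin{alg}\label{alg:match}~
\begin{enumerate}
\item Compute the distance map from each player's initial position, for example by fast marching \cite{Sethian}.
\item Join a defender to an attacker if the pair has a safe factor and passes the race test with it.
\item Find a maximum matching, and let each matched defender track its attacker.
\end{enumerate}
\end{alg}

The algorithm needs $N_A+N_D$ distance maps in 2D, followed by comparisons on $\T$. With exact distances, every matched attacker is stopped.

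To \emph{upgrade} a defender by $c\ge1$ is to multiply its speed and its capture radius by $c$. Let $m(c)$ be the size of the matching that Algorithm~\ref{alg:match} finds for the upgraded team. Let $m^*$ be the size of a maximum matching for the exact pairwise outcomes of the original team. This is the quantity sought by the HJI method of \cite{Chen}.

\begin{cor}\label{cor:match}
Assume that no defender is slower than any attacker. Let $c=2/\sqrt3$ for simple polygons and $c=3$ for polygons with holes. A defender that passes the race test with factor $1$ wins after an upgrade by $c$, and in neither class of domains does a smaller constant have this property. Moreover,
\[
m(1)\le m^*\le m(c).
\]
\end{cor}

\begin{IEEEproof}
The functions $\kappa$ and $\lambda$ are decreasing, with $\kappa(2/\sqrt3)=2/\sqrt3$ and $\lambda(3)=3$. So the safe factor at speed ratio $c\beta\ge c$ is at most $c$. Multiplying the test with factor $1$ by $c$ gives
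\[
c\,d(x_D^0,y)\le cR+c\beta\,d(x_A^0,y).
\]
Hence the upgraded defender passes the test with its safe factor, and wins. By Proposition~\ref{prop:nec}, every exact winning pair thus becomes an edge after the upgrade, so $m^*\le m(c)$. Every edge drawn without an upgrade is a winning pair, so $m(1)\le m^*$.

For $1\le c'<c$, apply Theorem~\ref{thm:sharp} or Theorem~\ref{thm:holes}(ii) with $\beta=k=c'$ and radius $c'R$. In the resulting game $d(x_D^0,y)\le d(x_A^0,y)$ on $\T$. So an equal-speed defender passes the test with factor $1$, but it does not win after an upgrade by $c'$.
\end{IEEEproof}

\section{Comparison with Path Defense}\label{sec:path}

The test of \cite{Chen} looks for a shortest path $\Pi$, with ends $e_a,e_b$ on the boundary, that separates the attacker from $\T$. The defender must reach some $p\in\Pi$ before the attacker enters either of two regions around the ends. With capture measured by $d$, this requires
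\begin{equation}\label{eq:pd}
d(x_D^0,p)/\beta\le R+d(x_A^0,e)-d(p,e),\quad e\in\{e_a,e_b\}.
\end{equation}
No margin in the races guarantees this, even without obstacles.

\begin{prop}
For all $\beta\ge1$, $R\ge0$ and $k\ge1$, there is a game in a square that passes the race test with factor $k$, but in which no separating path satisfies \eqref{eq:pd}.
\end{prop}

\begin{IEEEproof}
Let $\Omega=[-M,M]^2$ and $x_D^0=0$, and let $\T$ be the disk of radius $r>\beta R$ about $0$. Put $x_A^0=(\ell,0)$ with $\ell=r+kr/\beta$. The race test then holds. A separating path is a chord that meets the segment $[0,x_A^0]$ and avoids the interior of $\T$. Averaging \eqref{eq:pd} over the two ends gives
\[
r/\beta\le R+\tfrac12\big(d(x_A^0,e_a)+d(x_A^0,e_b)-d(e_a,e_b)\big).
\]
The chord passes within $\ell$ of $x_A^0$, so the last term tends to $0$ as $M\to\infty$, uniformly over such chords. The inequality therefore fails for large $M$.
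\end{IEEEproof}

In the other direction, path defense can certify positions that the safe factor misses, notably at equal speeds. These can be kept through the following form of the race test. It adapts the path-guarding idea of \cite{Aigner,Chen} to every $\beta\ge1$, using McShane's formula for Lipschitz extension \cite{McShane}.

\begin{prop}\label{prop:path}
In any polygonal domain, let $\Pi$ be a shortest path that meets every path from $x_A^0$ to $\T$. The defender wins if some $p\in\Pi$ satisfies
\begin{equation}\label{eq:entry}
d(x_D^0,p)+d(p,y)\le R+\beta\,d(x_A^0,y)\quad\text{for all }y\in\Pi .
\end{equation}
\end{prop}

\begin{IEEEproof}
The defender runs to $p$ at full speed. If the attacker is at $y\in\Pi$ at a time $t$ during this run, then $t\ge d(x_A^0,y)$, and \eqref{eq:entry} shows that he is captured. Let $a$ be his position when the run ends. By \eqref{eq:entry}, $d(p,y)\le R+\beta\,d(a,y)$ on $\Pi$.

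Identify $\Pi$ with an interval by arclength, and put
\begin{align*}
l(x)&=\max_{y\in\Pi}\{y-R-\beta\,d(x,y)\},\\
u(x)&=\min_{y\in\Pi}\{y+R+\beta\,d(x,y)\}.
\end{align*}
These functions are $\beta$-Lipschitz, and $l\le u$ because $\Pi$ is a shortest path. From now on the defender stands at the point of $[l(x_A),u(x_A)]$ nearest to $p$. This point lies in $\Pi$, since $l\le\max\Pi$ and $u\ge\min\Pi$. It is a $\beta$-Lipschitz function of $x_A$. It equals $p$ when $x_A=a$, and it is within $R$ of $x_A$ when $x_A\in\Pi$.
\end{IEEEproof}

For $\beta=1$, condition \eqref{eq:pd} implies \eqref{eq:entry} by the triangle inequality. Adding the pairs certified by Proposition~\ref{prop:path} to Algorithm~\ref{alg:match} thus retains the equal-speed guarantees given by \eqref{eq:pd}, and Corollary~\ref{cor:match} remains valid. If $x_D^0\in\Pi\subset\T$, then by Proposition~\ref{prop:nec} condition \eqref{eq:entry} with $p=x_D^0$ is necessary and sufficient for every $\beta\ge1$. The criterion in \cite[Lemma~1]{Chen} is an equivalence only at equal speeds.

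\section{Conclusion and Future Work}
For defenders at least as fast as the attackers, we determined the worst-case gap between winning every race to the target and winning the reach-avoid game. It is $\sec(\frac12\arcsin(1/\beta))$ in simple polygons. In polygons with holes it is $\beta/(\beta-2)$ for $\beta>2$, and unbounded otherwise. The resulting test needs one distance map per player, and it gives up no more than a fixed factor in speed and capture radius relative to exact pairwise outcomes.

The test does not decide positions that pass with factor $1$ but fail with the safe factor. Our factors are sharp over all targets, and smaller ones may hold for convex targets or for a bounded number of holes. Finally, Corollary~\ref{cor:match} compares matchings only. It does not bound what a team can gain when one defender captures several attackers in turn.

\end{document}
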